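\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Steering a Stochastic Linear System to a Mixture of Two Gaussians Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a discrete-time linear Gaussian system to a Gaussian target, with quadratic control cost and squared Wasserstein terminal cost, is known to be a semi-definite program (SDP). We prove that if the target is a mixture of just two Gaussians, then approximating the optimal cost over all causal policies to inverse-polynomial accuracy is PSPACE-hard, when the dimension and the horizon are part of the input. The problem is PSPACE-complete on a fixed family of single-input time-invariant systems with polynomially bounded data. Unless PSPACE equals MA, near-optimal controllers of polynomial size do not always exist, however long one is willing to search for them. Hardness also holds for steering with an exact terminal constraint. On the positive side, we bound the loss from solving one SDP per component. The square root of the cost exceeds its optimum by at most $\chi\sqrt{2H}$, where $\chi$ is a finite-horizon $H_\infty$ gain and $H$ is the entropy of the mixture weights. The constant $\sqrt2$ cannot be lowered.
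\end{abstract}

\section{Introduction}\label{s:intro}
Distribution steering asks for a feedback policy that brings the law of the terminal state of a stochastic system close to a target at small control effort. Balci and Bakolas \cite{bb22} treated discrete-time linear systems with Gaussian initial state, noise and target, and a squared Wasserstein terminal cost. They obtained an exact semi-definite program (SDP) and a small policy parametrization that loses no performance. Much subsequent work has turned to Gaussian mixture targets, using restricted classes of policies. This paper asks whether such restrictions can be avoided. Is there an exact tractable formulation for mixtures, or at least a compact policy class that is nearly lossless? Under standard complexity assumptions the answer to both questions is no, already for two components.

\noindent\textit{Literature Review:}
Gaussian steering in continuous time is studied in \cite{cgp}, and with a Wasserstein terminal cost in \cite{hw}. Exact convex formulations in discrete time appear in \cite{bb22,lrt}. Without process noise, steering between general distributions reduces to static optimal transport, but this reduction does not extend to noisy systems \cite{tld}. For Gaussian mixtures, the methods of \cite{bb24,bb25,rlt} randomize over component-to-component policies, in the spirit of the mixture Wasserstein distance \cite{dd}, and optimize within that class. The loss of the analogous construction for continuous-time Schr\"odinger bridges is examined in \cite{grt,huang}. None of these works determines the complexity of the unrestricted problem.

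Sequential decisions against random coins are a classical source of PSPACE-hardness \cite{pap,cfls}. Interactive proofs have been used to rule out small policies for factored Markov decision processes \cite{aakmr}. A causal distance between randomized computations is also PSPACE-hard to approximate, and small near-optimal couplings for it would imply $\mathrm{PSPACE}=\mathrm{MA}$ \cite{causal}. We borrow these complexity arguments. In those problems, however, Boolean logic is part of the input. In static optimal transport, hardness is known for barycenters of many discrete measures \cite{ab} and for product measures with exponentially many atoms \cite{tskn}. Our instances have linear dynamics, no constraints, Gaussian randomness and a target with two components.

\noindent\textit{Main Contributions:}
Our main result, Theorem~\ref{t:main}, concerns an equal-weight mixture of two nondegenerate Gaussians. Approximating the optimal cost to inverse-polynomial accuracy is PSPACE-complete for a fixed single-input system in each even dimension, with the horizon equal to half the dimension and all numbers written in unary. The hardness is therefore not an effect of exponential precision or conditioning. Theorem~\ref{t:size} shows that, unless $\mathrm{PSPACE}=\mathrm{MA}$, no class of polynomial-size digital controllers always attains this accuracy. Corollary~\ref{c:var} extends the hardness to fully actuated systems with nondegenerate noise, and to exact steering of time-varying systems. Theorem~\ref{t:mix} gives a complementary guarantee, valid for every linear Gaussian system and every mixture target, for randomizing over SDP policies.

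The difficulty in the reduction is that a two-component mixture has only one binary label, whereas we must encode many Boolean variables. We let the noise reveal the label gradually, and reward the controller for predicting it at many different times. Each reward is the arcsine of a ratio of quadratic forms in the earlier inputs. A suitable sum of these rewards forces the earlier inputs to the vertices of a hypercube.

\noindent\textit{Structure of the Paper:}
Section~\ref{s:form} states the problem. Section~\ref{s:mix} analyzes mixtures of SDP policies. Section~\ref{s:enc} constructs the hard instances, Section~\ref{s:hard} proves the complexity results, and Section~\ref{s:conc} concludes.

\section{Problem Formulation}\label{s:form}
\subsection{Notation}
We write $\nm{\cdot}$ for the Euclidean or spectral norm, $(x,y)$ for vertical concatenation, and $\mathbf e_i$ for the standard basis vectors. The sign function acts entrywise, with $\sgn 0=1$. Logarithms are natural, and $H$ denotes Shannon entropy. We set $\kappa=\sqrt{2/\pi}$, the mean absolute value of a standard normal variable. For the classes PSPACE and MA, see \cite{arora}. Their equality would collapse the polynomial hierarchy.

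\subsection{Wasserstein Distance}
The quantity $W_2^2(\rho,\nu)$ is the minimum of $\E\nm{x-Y}^2$ over couplings with $x\sim\rho$ and $Y\sim\nu$. We use two known facts. Replacing both laws by Gaussians with the same means and covariances does not increase $W_2$ \cite{gelbrich}. Also, by Talagrand's inequality \cite{tal},
\begin{equation}\label{e:tal}
W_2^2(\rho,\cN(0,I))\le 2\,\mathrm{KL}(\rho\,\Vert\,\cN(0,I)).
\end{equation}

\subsection{Problem Formulation}
Consider the system
\begin{equation}\label{e:sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,\quad k=0,\dots,N-1,
\end{equation}
with $x_k\in\R^n$, where $x_0\sim\cN(\mu_0,\Sigma_0)$ and the $w_k\sim\cN(0,W_k)$ are independent. A \emph{policy} $\pi$ chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and an independent random seed. Let $\rho_N$ denote the resulting law of $x_N$.

\begin{problem}\label{p:steer}
Given \eqref{e:sys}, weights $R_k\succ0$ and $\lambda>0$, and a target $\nu=\sum_{j=1}^Mp_j\cN(\mu^j,\Sigma^j)$ with $p_j>0$ and $\Sigma^j\succ0$, find the infimum $J^\star$ over all policies of
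\[
J(\pi)=\E\sum_{k=0}^{N-1}u_k\tp R_ku_k+\lambda W_2^2(\rho_N,\nu).
\]
\end{problem}

By the triangle inequality, the costs $J,J'$ for two targets $\nu,\nu'$ satisfy
\begin{equation}\label{e:stab}
\big|\sqrt{J(\pi)}-\sqrt{J'(\pi)}\big|\le\sqrt\lambda\,W_2(\nu,\nu').
\end{equation}

The hard system is a pair of \emph{delay lines}. Let $n=2N$, let $S$ be the $N\times N$ lower shift matrix, and set
\begin{equation}\label{e:delay}
\begin{gathered}
A_k=\operatorname{bdiag}(S,S),\quad B_k=\mathbf e_1,\quad W_k=\mathbf e_{N+1}\mathbf e_{N+1}\tp,\\
R_k=\lambda=1,\quad x_0\sim\cN(0,I).
\end{gathered}
\end{equation}
At each step the controller chooses a scalar input and then observes a standard normal noise. The terminal state is the list of the $N$ inputs and the $N$ noises.

\begin{problem}\label{p:gap}
An instance consists of $N$, a target on $\R^{2N}$ with $M=2$ and $p_1=p_2=1/2$, and numbers $\hat J$ and $\varepsilon>0$. All data are rational, with numerators and denominators written in unary. For system \eqref{e:delay}, decide whether $J^\star\le\hat J$ or $J^\star\ge\hat J+\varepsilon$, given that one of the two holds.
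\end{problem}

\begin{remark}
In \eqref{e:delay} the initial state is shifted out by time $N$, so it can serve as the seed. Thus $J^\star$ is unchanged if only deterministic functions of the state history are allowed, as in \cite[Problem~1]{bb22}.
\end{remark}

\section{Solution via Mixtures of SDP Policies}\label{s:mix}
Let $J_j^\star$ be the optimal cost when the target is the $j$th component alone. It is the value of the SDP in \cite{bb22}. Indeed, the moment-matching argument of that paper replaces any policy by a randomized affine one with the same means and covariances, and by \cite{gelbrich} this does not increase the cost.

Now draw $j$ with probability $p_j$ and run the $j$th SDP policy. Since couplings can be mixed, the cost is at most
\[
J_{\mathrm{mix}}=\textstyle\sum_jp_jJ_j^\star .
\]
To bound the loss, write $x_0=\mu_0+\Sigma_0^{1/2}g_0$ and $w_k=W_k^{1/2}g_{k+1}$, where $g=(g_0,\dots,g_N)$ is standard normal. Then $x_N=\bar x+\mathbf G_uu+\mathbf G_gg$, where $u=(u_0,\dots,u_{N-1})$ and the coefficients are fixed. With $\mathbf R=\operatorname{bdiag}(R_0,\dots,R_{N-1})$, define
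\begin{equation}\label{e:chi}
\chi=\min_{\mathbf F}\left\lVert\begin{bmatrix}\mathbf R^{1/2}\mathbf F\\ \sqrt\lambda\,(\mathbf G_g+\mathbf G_u\mathbf F)\end{bmatrix}\right\rVert .
\end{equation}
The minimum is over causal matrices, meaning that $(\mathbf Fg)_k$ depends only on $g_0,\dots,g_k$. This is a finite-horizon $H_\infty$ gain. For \eqref{e:delay} it equals $1$ for every $N$.

\begin{theorem}\label{t:mix}
For every instance of Problem~\ref{p:steer},
\[
\sqrt{J^\star}\le\sqrt{J_{\mathrm{mix}}}\le\sqrt{J^\star}+\chi\sqrt{2H(p)} .
\]
No constant smaller than $2$ under the last root is valid for all instances.
\end{theorem}

\begin{proof}
The first inequality was shown above. For the second, we may let the controller observe $g_0,\dots,g_k$ at time $k$, because the parts of $g$ that do not affect the state can be simulated from the seed.

Fix a policy $\pi$ of finite cost, with seed $\omega$. Couple $x_N$ optimally with $Y\sim\nu$, and let $I$ be the component label of $Y$. Then $J(\pi)=\E\nm Z^2$, where $Z=(\mathbf R^{1/2}u,\sqrt\lambda(x_N-Y))$. Given $I=j$, the law of $(\omega,g)$ has density at most $1/p_j$ with respect to its unconditional law. Its relative entropy is therefore at most $\log(1/p_j)$.

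We simulate this conditional law causally, using the sequential coupling of \cite{tal}. Draw $\omega'$ from the law of $\omega$ given $I=j$. When the true noise $g_k$ arrives, draw $g_k'$ through an optimal coupling of $\cN(0,I)$ with the conditional law of the $k$th noise given $I=j$, $\omega'$ and $g'_0,\dots,g'_{k-1}$. Finally draw $Y'$ from its conditional law. Then $(\omega',g',Y')$ has the law of $(\omega,g,Y)$ given $I=j$. In particular, $Y'\sim\cN(\mu^j,\Sigma^j)$. By \eqref{e:tal} and the chain rule for relative entropy,
\[
\E\nm{g-g'}^2\le2\log(1/p_j).
\]

Let $u'$ be the inputs that $\pi$ produces from $(\omega',g')$, and apply $u=u'+\mathbf F(g-g')$ with $\mathbf F$ optimal in \eqref{e:chi}. This is a causal policy. Its vector $Z$, formed with $Y'$, differs from the simulated one by the matrix in \eqref{e:chi} applied to $g-g'$. Hence
\[
\sqrt{J_j^\star}\le\big(\E[\nm Z^2\mid I=j]\big)^{1/2}+\chi\sqrt{2\log(1/p_j)} .
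\]
Minkowski's inequality with weights $p_j$, followed by the infimum over $\pi$, proves the bound.

For sharpness, take $N=\lambda=1$, $n=M$, $A_0=0$, $B_0=0$ and $W_0=I$, so that $\chi=1$. Let $\nu$ be uniform on the points $K\mathbf e_j$. By \eqref{e:stab}, small positive definite covariances can be added afterwards. We have $J_{\mathrm{mix}}=K^2+M$ and $J^\star=K^2+M-2K\,\E\max_j(w_0)_j$. As $K\to\infty$, the difference of the square roots tends to $\E\max_j(w_0)_j$. This is asymptotic to $\sqrt{2\log M}$ as $M\to\infty$.
\end{proof}

\section{Encoding Binary Inputs with Two Gaussians}\label{s:enc}
\subsection{A Quadratic Problem with Binary Inputs}
Let $\xi\in\R^d$ be standard normal. A \emph{binary strategy} chooses each $\sigma_i\in\{-1,1\}$ from a seed and $\xi_1,\dots,\xi_{i-1}$.

We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$ \cite{shamir}, \cite[Ch.~8]{arora}. Every language in PSPACE has a polynomial-time public-coin interactive proof in which some prover is accepted with probability $1$ on each word in the language. On other words, every prover is accepted with probability at most $1/2$.

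\begin{lemma}\label{l:bin}
Fix a language in PSPACE. From a word one can compute in polynomial time an integer $d\ge2$, a quadratic form $Q(\sigma,\xi)=\nm{C(\sigma,\xi)}^2$, and a number $q^\star=q_1+q_2\kappa\ge0$. Here $q_1,q_2$ and the entries of the matrix $C$ are polynomially bounded integers. If the word is in the language, some binary strategy has $\E Q=q^\star$. Otherwise every binary strategy has $\E Q\le q^\star-2$.
\end{lemma}

\begin{proof}
Encode the verifier's final check as a 3-CNF formula whose auxiliary variables are chosen last by the prover. This gives an ordered list of variables, each a decision or a fair coin. The best probability of satisfying the formula is $1$ in the first case and at most $1/2$ in the second.

Let $-1$ mean false. Replace each clause $l_1\vee l_2\vee l_3$ by the requirement that neither of the triples $(l_1,l_2,t)$ and $(-t,l_3,f)$ is constant. Here $t$ is a new decision placed last, and $f$ is one common decision placed first. For $f=-1$, a suitable $t$ exists exactly when the clause holds. The case $f=1$ is equivalent, by negating all variables. We now have $d$ variables and $n_c$ triples, with the same success probabilities. Let $\mathcal I\subseteq\{2,\dots,d\}$ index the coins, and put
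\begin{align*}
Q={}&9d^2\sum_{i\in\mathcal I}(\sigma_i+\xi_{i-1})^2\\
&+\sum_{(l,l',l'')}\big[(l-l')^2+(l'-l'')^2+(l-l'')^2\big],
\end{align*}
where each literal is some $\pm\sigma_i$.

For binary $\sigma$, the value of $Q$ is $9d^2\sum_{i\in\mathcal I}(1+|\xi_{i-1}|)^2+8n_c$ minus a loss. Each constant triple contributes $8$ to the loss. Each $i\in\mathcal I$ with $\sigma_i\ne\sgn\xi_{i-1}$ contributes $36d^2|\xi_{i-1}|$. Set $q^\star=18d^2|\mathcal I|(1+\kappa)+8n_c$. In the first case, using $\sgn\xi_{i-1}$ as the coins gives zero loss.

In the second case, take any strategy, and form $\sigma'$ from $\sigma$ by replacing each coin entry with $\sgn\xi_{i-1}$. These signs are fair coins, independent of the remaining randomness, and each decision sees only earlier ones. So $\sigma'$ makes some triple constant with probability at least $1/2$. With probability at least $3/4$, all $|\xi_i|\ge1/(4d)$. When both events occur, either $\sigma=\sigma'$ and the loss is at least $8$, or $\sigma\neq\sigma'$ and it is at least $9d$. The expected loss is thus at least $2$.
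\end{proof}

\subsection{The Target Distribution}
Take \eqref{e:delay} with $N=d+r$. Denote the inputs and noises of the first $d$ steps by $v,\xi\in\R^d$, and those of the last $r$ steps by $y,\zeta\in\R^r$. Put $X=(v,\xi)$, and order the coordinates so that $x_N=(X,y,\zeta)$.

Given $L\in\R^{r\times2d}$, $a\in\R^r$ and $K>0$, let $\nu$ be the law of
\begin{equation}\label{e:target}
Y=(sL\tp T,\;sa,\;KT),
\end{equation}
where $T\sim\cN(0,I_r)$ and $s$ is an independent fair sign. This is a mixture of two Gaussians that are mirror images of each other. Their covariances are singular, and will be made positive definite in Section~\ref{s:hard}.

For large $K$, an optimal coupling must have $T$ close to $\zeta$, and only the label $s$ remains free. The next lemma makes this precise. Define $J_K=N+\E\nm Y^2-2Kr$ and
\begin{equation}\label{e:V}
V(\pi)=\E\big[\,|\ip\zeta{LX}+\ip ay|-\nm v^2-\nm y^2\big].
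\end{equation}
We consider only policies with square-integrable inputs.

\begin{lemma}\label{l:sel}
Let $\nm L\le3$, $\nm a\le1$ and $K\ge9$. For every policy, $J^\star\le J_K-2V(\pi)$. If $J(\pi)\le J_K$, then
\[
J(\pi)\ge J_K-2V(\pi)-36(16+d)/K .
\]
\end{lemma}

\begin{proof}
Put $U=\E[\nm v^2+\nm y^2]$. Expand the square in $W_2^2$ and use $\E\ip T\zeta=r-\frac12\E\nm{T-\zeta}^2$. This shows that $(J_K-J(\pi))/2$ is the maximum over couplings of
\begin{equation}\label{e:gain}
\E\Big[s\big(\ip T{LX}+\ip ay\big)-\tfrac K2\nm{T-\zeta}^2\Big]-U .
\end{equation}

For the first claim, draw a fair sign $s_0$, run $\pi$ on the noises $(s_0\xi,\zeta)$, and apply $s_0$ times its inputs. The simulated triple $(\tilde X,\tilde y,\zeta)$ has the law induced by $\pi$ and is independent of $s_0$. The actual triple is $(s_0\tilde X,s_0\tilde y,\zeta)$. Choose
\[
T=\zeta,\qquad s=s_0\sgn\big(\ip\zeta{L\tilde X}+\ip a{\tilde y}\big).
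\]
Then $s$ is fair and independent of $T$. So this is a valid coupling for the new policy, and it gives \eqref{e:gain} the value $V(\pi)$.

For the second claim, use
\[
s\ip{T-\zeta}{LX}\le\tfrac K2\nm{T-\zeta}^2+\tfrac1{2K}\nm{LX}^2 .
\]
With $U'=U+d\ge\E\nm X^2$, this gives
\[
(J_K-J(\pi))/2\le V(\pi)+9U'/(2K).
\]
Since $\zeta$ is independent of $X$, we have $V(\pi)\le4\sqrt{U'}-U$. Hence $J(\pi)\le J_K$ implies
\[
U'/2\le4\sqrt{U'}+d\le U'/4+16+d .
\]
Thus $U'\le4(16+d)$, and the claim follows.
\end{proof}

\subsection{The Reward for Predicting the Label}
Split the last $r$ steps into $\ell+1$ consecutive blocks. Write $\zeta=(\zeta^1,\dots,\zeta^{\ell+1})$, and split any $z\in\R^r$ in the same way. Let $a$ vanish except at the first steps of blocks $2,\dots,\ell+1$. Call these entries $a_1,\dots,a_\ell$, and the corresponding inputs $y_1,\dots,y_\ell$. Thus $y_k$ is chosen after observing exactly the blocks $\zeta^1,\dots,\zeta^k$.

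Once $z=LX$ is known, the remaining part of \eqref{e:V} has optimal value
\[
G(z)=\sup_{y\text{ causal}}\E\big[\,|\ip\zeta z+\ip ay|-\nm y^2\big].
\]
For $z\ne0$, define
\[
c_k(z)=\frac{\sum_{i\le k}\nm{z^i}^2}{\nm z^2},\quad f(z)=\frac1{2\pi}\sum_{k=1}^\ell a_k^2\arcsin c_k(z).
\]

\begin{lemma}\label{l:pred}
Let $\nm a\le1$. For every $z$, we have $G(z)\le\kappa\nm z+\nm a^2/4$. For $z\ne0$, an explicit causal rule attains at least $\kappa\nm z+f(z)$. If $\nm{z^{\ell+1}}\ge1$, then
\[
G(z)\le\kappa\nm z+f(z)+\nm a^4 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\nm a\nm y-\nm y^2\le\nm a^2/4$.

Put $s_k=\E[\sgn\ip\zeta z\mid\zeta^1,\dots,\zeta^k]$. Two copies of $\ip\zeta z$ that share only the first $k$ blocks have correlation $c_k(z)$. Sheppard's formula for the signs of correlated Gaussians gives $\E s_k^2=\frac2\pi\arcsin c_k(z)$. Therefore
\[
f(z)=\tfrac14\textstyle\sum_ka_k^2\,\E s_k^2\le\nm a^2/4 .
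\]
Choose $y_k=a_ks_k/2$, set the other inputs to zero, and bound the absolute value below by its argument times $\sgn\ip\zeta z$. This proves the second claim.

For the last claim, let $F(t)=\E|t+\ip{\zeta^{\ell+1}}{z^{\ell+1}}|$. Then $F''\le\kappa/\nm{z^{\ell+1}}\le1$. Both $t_0=\sum_{k\le\ell}\ip{\zeta^k}{z^k}$ and $\ip ay$ are independent of the last block, and $F'(t_0)=s_\ell$. By Taylor's theorem, the expected reward is at most
\[
\E\big[F(t_0)+s_\ell\ip ay-(1-\nm a^2/2)\nm y^2\big].
\]
Here $\E F(t_0)=\kappa\nm z$, and causality gives $\E[s_\ell y_k]=\E[s_ky_k]$. Maximizing over each $y_k$ bounds the expression by $\kappa\nm z+f(z)/(1-\nm a^2/2)$, which implies the claim.
\end{proof}

\subsection{Forcing the Inputs to a Hypercube}
Let $\ell=d(d-1)$, and let $h_1,\dots,h_\ell$ list the quadratic forms $\pm v_iv_j$ with $i<j$. Put $t_k=\frac14+\frac k{4\ell}$. For each pair $k,k'$ with $h_{k'}=-h_k$, define $b_k,b_{k'}>0$ by
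\begin{equation}\label{e:b}
\begin{aligned}
b_k\arcsin'(t_k)-b_{k'}\arcsin'(t_{k'})&=0,\\
b_k\arcsin''(t_k)+b_{k'}\arcsin''(t_{k'})&=4 .
\end{aligned}
\end{equation}
Since $\arcsin''(t_k)\ge1/4$, we have $\sum_kb_k\le8\ell$. For $0<\eta\le1/(4\ell)$ and a unit vector $e\in\R^d$, set
\begin{align*}
\varphi(e)&=\textstyle\sum_kb_k\arcsin\big(t_k+\eta h_k(e)\big),\\
\varphi_0&=\textstyle\sum_kb_k\arcsin t_k+\eta^2(1-1/d).
\end{align*}
As $|h_k(e)|\le1/2$, all arguments lie in $[0,0.6]$. In particular, $\varphi\ge0$.

\begin{lemma}\label{l:cube}
For every unit vector $e$, with $\sigma=\sgn e$,
\[
\varphi(e)\le\varphi_0-\eta^2d^{-2}\nm{\sqrt d\,e-\sigma}^2+\ell\eta^3 .
\]
Moreover, $\varphi(\sigma/\sqrt d)\ge\varphi_0-\ell\eta^3$ for every $\sigma\in\{-1,1\}^d$.
\end{lemma}

\begin{proof}
Expand each arcsine at $t_k$. By \eqref{e:b}, the linear terms cancel and the quadratic terms sum to
\[
2\eta^2\sum_{i<j}e_i^2e_j^2=\eta^2\Big(1-\frac1d-\sum_i\big(e_i^2-\tfrac1d\big)^2\Big).
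\]
Since $0\le\arcsin'''\le6$ on $[0,0.6]$, the remainder is at most $8\ell(\eta/2)^3=\ell\eta^3$ in absolute value. Both claims follow, using $|e_i^2-1/d|\ge|\sqrt d\,e_i-\sigma_i|/d$ for the first.
\end{proof}

We now combine this with the form $Q$ of Lemma~\ref{l:bin}. For a small $\theta>0$, put
\begin{equation}\label{e:par}
\eta=\theta^2,\quad\alpha=\theta^6,\quad\delta=\theta^{11},\quad a_k=\sqrt{2\pi\alpha b_k}.
\end{equation}
Choose $L$ so that $z=LX$ satisfies
\begin{equation}\label{e:L}
\begin{aligned}
\textstyle\sum_{i\le k}\nm{z^i}^2&=2\pi\big(t_k\nm v^2+\eta h_k(v)\big),\quad 1\le k\le\ell,\\
\nm z^2&=2\pi\big(\nm v^2+\delta\,Q(\sqrt d\,v,\xi)\big).
\end{aligned}
\end{equation}
This is possible when $\eta\le1/(4\ell)$. The first form on the right and all successive differences are then positive semi-definite in $X$. We take the square roots of their $2d\times2d$ matrices as the blocks of $L$, so that $r=2d(\ell+1)$. Put $V_0=1+\alpha\varphi_0$.

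\begin{lemma}\label{l:enc}
One can take $1/\theta$ to be an integer given by a fixed polynomial in the word length, such that $\nm L\le3$, $\nm a\le1/4$, and the following hold.
\begin{enumerate}
\item[(i)] Every policy satisfies $V(\pi)\le V_0+\delta\,\E Q(\sgn v,\xi)+\delta/8$.
\item[(ii)] For every binary strategy, there is a policy with $V(\pi)\ge V_0+\delta\,\E Q(\sigma,\xi)-\delta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $O(\cdot)$ hides factors bounded by a fixed polynomial in the word length, independent of $\theta$, $v$ and $\xi$. We have $\nm L^2\le2\pi+O(\delta)$ and $\nm a^2=O(\alpha)$. So the norm bounds, and $\eta\le1/(4\ell)$, hold for inverse-polynomial $\theta$. Put $\Xi=1+\nm\xi^2$, so that $\E\,\Xi^2=O(1)$. The exponents in \eqref{e:par} were chosen so that
\begin{equation}\label{e:scales}
\alpha^2=\alpha\eta^3=\frac{\delta^2}{\alpha\eta^2}=\delta\theta .
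\end{equation}

(i) Conditioning on the seed and $\xi$ gives $V(\pi)\le\E[G(z)-\nm v^2]$. We bound the integrand pointwise. Let $\sigma=\sgn v$ and $e=v/\nm v$, with $e=\sigma/\sqrt d$ if $v=0$. Write
\begin{gather*}
\Delta=\big|\nm v-1\big|,\qquad\tau=(1+\nm v)/2,\\
Q_v=Q(\sqrt d\,v,\xi),\qquad Q_e=Q(\sqrt d\,e,\xi).
\end{gather*}

We first treat the length of $v$. By \eqref{e:L}, $\kappa\nm z=2\sqrt{\nm v^2+\delta Q_v}$. The inequality $2\sqrt t\le\tau+t/\tau$ and $\tau\ge1/2$ give
\[
\kappa\nm z-\nm v^2\le1-\Delta^2/2+\delta Q_v/\tau .
\]
We have $Q_e=O(\Xi)$ and $Q_v\le Q_e+O((\Delta+\Delta^2)\Xi)$. Also $1/\tau\le\min\{2,1+\Delta\}$ and $\Delta/\tau\le2$. Hence $Q_v/\tau\le Q_e+O(\Delta\Xi)$. Since $O(\delta\Delta\Xi)\le\Delta^2/4+O(\delta^2\Xi^2)$, we obtain
\begin{equation}\label{e:rad}
\kappa\nm z-\nm v^2\le1+\delta Q_e-\Delta^2/4+O(\delta^2\Xi^2).
\end{equation}

Next we bound the prediction reward. If $\Delta\le1/4$, then $\nm{z^{\ell+1}}^2\ge2\pi\cdot\frac7{16}\nm v^2\ge1$. Moreover,
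\begin{equation}\label{e:ck}
c_k(z)=\frac{t_k+\eta h_k(e)}{1+\delta Q_v/\nm v^2},
\end{equation}
so $f(z)\le\alpha\varphi(e)$. Lemma~\ref{l:pred} then gives $G(z)-\kappa\nm z\le\alpha\varphi(e)+O(\alpha^2)$. If $\Delta>1/4$, the same lemma gives $G(z)-\kappa\nm z\le1/64\le\Delta^2/4$. In both cases, \eqref{e:rad} and $\varphi\ge0$ yield
\[
G(z)-\nm v^2\le1+\alpha\varphi(e)+\delta Q_e+O(\delta\theta\,\Xi^2).
\]

Finally we treat the direction of $v$. Put $\beta=\nm{\sqrt d\,e-\sigma}$. Then $Q_e\le Q(\sigma,\xi)+O(\beta\Xi)$. Apply Lemma~\ref{l:cube}, and complete the square:
\[
O(\delta\beta\Xi)-\frac{\alpha\eta^2\beta^2}{d^2}\le O\Big(\frac{\delta^2\Xi^2}{\alpha\eta^2}\Big).
\]
By \eqref{e:scales}, it follows that
\[
G(z)-\nm v^2\le V_0+\delta Q(\sigma,\xi)+O(\delta\theta\,\Xi^2).
\]

(ii) Apply $v=\sigma/\sqrt d$, followed by the rule of Lemma~\ref{l:pred}. Write $Q=Q(\sigma,\xi)=O(\Xi)$. Then
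\[
\kappa\nm z-\nm v^2=2\sqrt{1+\delta Q}-1\ge1+\delta Q-\delta^2Q^2/4 .
\]
The arcsine is Lipschitz on $[0,0.6]$. So \eqref{e:ck} and Lemma~\ref{l:cube} give
\[
f(z)\ge\alpha\varphi_0-\alpha\ell\eta^3-O(\alpha\delta Q).
\]
Hence $V(\pi)\ge V_0+\delta\,\E Q-O(\delta\theta)$.

In both parts the expected error is $O(\delta\theta)$. It is at most $\delta/8$ once $1/\theta$ is a large enough polynomial.
\end{proof}

\section{Complexity of Steering to Two Gaussians}\label{s:hard}

\begin{theorem}\label{t:main}
Problem~\ref{p:gap} is PSPACE-complete. It remains hard when the two components are images of each other under a change of signs of coordinates.
\end{theorem}

\begin{proof}
\emph{Hardness.} Fix a language in PSPACE and a word. Take the target \eqref{e:target} with $L$ and $a$ from Lemma~\ref{l:enc}, and set
\[
K=144(16+d)/\delta,\qquad J_0=J_K-2V_0-2\delta q^\star .
\]
If the word is in the language, Lemmas~\ref{l:bin}, \ref{l:sel} and \ref{l:enc}(ii) give $J^\star\le J_0+\delta/4$.

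For an arbitrary word, suppose that $J(\pi)\le J_0+3\delta/2$. Then $J(\pi)\le J_K$, and Lemma~\ref{l:sel} gives $V(\pi)\ge V_0+\delta(q^\star-7/8)$. By Lemma~\ref{l:enc}(i),
\begin{equation}\label{e:extract}
\E Q(\sgn v,\xi)\ge q^\star-1 .
\end{equation}

It remains to make the data rational and nondegenerate. The components of $\nu$ are the laws of $\Gamma T+\mu$ and $D(\Gamma T+\mu)$, where
\begin{gather*}
\Gamma=(L\tp,0,KI_r),\qquad\mu=(0,a,0),\\
D=\operatorname{bdiag}(-I_{2d+r},I_r).
\end{gather*}
For an integer $P$, approximate each entry of $\Gamma$ and $\mu$ within $1/P$ by a multiple of $1/P$, obtaining $\tilde\Gamma$ and $\tilde\mu$. Put $\Sigma=\tilde\Gamma\tilde\Gamma\tp+P^{-2}I$ and
\[
\tilde\nu=\tfrac12\cN(\tilde\mu,\Sigma)+\tfrac12\cN(D\tilde\mu,D\Sigma D).
\]
Then $W_2(\nu,\tilde\nu)\le2n/P$. The numbers $n$, $J_0$ and $1/\delta$ are polynomially bounded. By \eqref{e:stab}, a polynomially large $P$ ensures that the two costs of a policy differ by at most $\delta/8$ whenever either is at most $J_0+2\delta$.

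Set $\varepsilon=\delta/2$, and choose a multiple $\hat J$ of $\delta/16$ in the interval $[J_0+3\delta/8,\,J_0+5\delta/8]$. For the target $\tilde\nu$ we have:
\begin{enumerate}
\item[(A)] If the word is in the language, then $J^\star\le\hat J$.
\item[(B)] Every policy with $J(\pi)\le\hat J+\varepsilon$ satisfies \eqref{e:extract}.
\end{enumerate}
The rule $\sgn v$ is a binary strategy. If the word is not in the language, then (B) and Lemma~\ref{l:bin} give $J^\star\ge\hat J+\varepsilon$. All numerators and denominators are polynomially bounded. The construction needs only matrix square roots and elementary functions to inverse-polynomial accuracy, so it takes polynomial time.

\emph{Membership.} We approximate $J^\star$ within $\varepsilon/3$. Zero input has polynomially bounded cost, so inverse-polynomial errors in $\sqrt{J^\star}$ are acceptable.

First discretize. Replace each noise in the terminal state by a rounded and clipped version. The controller loses nothing by observing only that version, since it can resample the original from its seed. In the same way, round and clip the Gaussian vector that generates each component of the target, and round the result. This gives a finitely supported target $\hat\nu$. Clipping the inputs to a symmetric interval that contains all target coordinates does not increase the cost, and we then round the inputs. Polynomial ranges and inverse-polynomial meshes make all $L^2$ errors as small as required. By the triangle inequality, the same holds for the error in $\sqrt{J^\star}$.

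Treat the coupled target point $Y$ as a final decision. The laws of the resulting paths form a polytope $\mathcal C$, and the logarithm of the number of paths is polynomial. The path cost $\Lambda=\nm u^2+\nm{x_N-Y}^2$ lies in $[0,\bar\Lambda]$, with $\bar\Lambda$ polynomial. We must minimize $\E_\gamma\Lambda$ over $\gamma\in\mathcal C$ with $Y$-marginal $\gamma_Y=\hat\nu$. A wrong marginal can be corrected by changing $Y$ with probability $\nm{\gamma_Y-\hat\nu}_1/2$. So $\bar\Lambda\nm{\gamma_Y-\hat\nu}_1$ is an exact penalty.

By the minimax theorem, the value is approximated to the required accuracy by the maximum over $\nm\psi_\infty\le\bar\Lambda$ of
\[
\Phi(\psi)=\ip\psi{\hat\nu}+\min_{\gamma\in\mathcal C}\big\{\E_\gamma[\Lambda-\psi(Y)]-\tau H(\gamma)\big\},
\]
for an inverse-polynomial $\tau>0$. By Pinsker's inequality, $-\tau H$ is $\tau$-strongly convex in $\ell_1$. Hence $\Phi$ is concave, and its gradient $\hat\nu-\gamma^\psi_Y$ is $(1/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Here $\gamma^\psi$ is the minimizer. Starting from $\psi_0=0$, the Frank--Wolfe iteration
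\[
\psi_{t+1}=\frac t{t+2}\psi_t+\frac{2\bar\Lambda}{t+2}\sgn\nabla\Phi(\psi_t)
\]
has error at most a constant times $\bar\Lambda^2/(\tau t)$ after $t$ steps. This remains true for polynomially many steps with exponentially small gradient errors \cite[Thm.~1]{jaggi}. Polynomially many steps therefore suffice.

Given access to the entries of $\psi_t$, both $\Phi(\psi_t)$ and each entry of its gradient can be computed to exponential accuracy in polynomial space. One uses a Bellman recursion of depth $2N+1$, with averages at noise nodes and soft minima at decision nodes, and then sums over paths. Recompute each entry of $\psi_t$ whenever it is needed. The nesting depth is polynomial, and so is the total space. This use of a short iteration on an exponentially large problem follows the pattern of \cite{jjuw}.
\end{proof}

Theorem~\ref{t:main} concerns the optimal cost. It leaves open whether a good controller could be found slowly offline and then run cheaply. We now rule this out as well.

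A \emph{digital controller of size $m$} consists of Boolean circuits, one per time step, with at most $m$ gates in total. They read a common string of $m$ fair bits and the entries of the state history, rounded and clipped to $m$-bit fixed-point numbers. They output the inputs in the same format. Controllers of polynomial size include finite-precision implementations of polynomially many affine laws with efficient switching, polynomial-size neural networks, and polynomial-time online optimization.

\begin{theorem}\label{t:size}
Suppose that every instance of Problem~\ref{p:gap} admits a digital controller with $J(\pi)\le J^\star+\varepsilon$ whose size is bounded by a fixed polynomial in the length of the instance. Then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{theorem}

\begin{proof}
Since $\mathrm{MA}\subseteq\mathrm{PSPACE}$, it suffices to give an MA protocol for each language in PSPACE. Given a word, construct the instance in the proof of Theorem~\ref{t:main}. The prover sends a digital controller of the stated size. The verifier simulates its first $d$ steps repeatedly, estimates $\E Q(\sgn v,\xi)$ within $1/4$, and accepts if the estimate exceeds $q^\star-3/2$.

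This takes randomized polynomial time. Every state entry is an entry of $x_0$, an earlier input, or a standard normal noise. Rounded Gaussians can be sampled in polynomial time with exponentially small error. Also, $Q(\sgn v,\xi)$ has a polynomially bounded second moment for every controller.

If the word is in the language, the assumed controller satisfies \eqref{e:extract}, by (A) and (B). Otherwise every controller has $\E Q\le q^\star-2$, by Lemma~\ref{l:bin}. The verifier is thus correct with high probability.
\end{proof}

\begin{corollary}\label{c:var}
Each of the following is PSPACE-hard for equal-weight mixtures of two nondegenerate Gaussians, with unary data.
\begin{enumerate}
\item[(a)] Approximating $\sqrt{J^\star}$ within $N^{-c}$, or $J^\star$ within a factor $1+N^{-c}$, for system \eqref{e:delay} and any fixed $c>0$.
\item[(b)] The analogue of Problem~\ref{p:gap} for time-invariant systems with $B$ invertible and $W\succ0$.
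\item[(c)] The analogue of Problem~\ref{p:gap} for minimizing $\E\sum_k\nm{u_k}^2$ subject to $\rho_N=\nu$, for time-varying systems in which this constraint is feasible.
\end{enumerate}
\end{corollary}

\begin{proof}
In the instances of Theorem~\ref{t:main}, both the gap in $\sqrt{J^\star}$ and the relative gap in $J^\star$ are inverse-polynomial in the word length. Below, $\vartheta$ is a sufficiently small inverse polynomial.

(a) Append $N'$ steps. Give their noises independent $\cN(0,1)$ targets, and their inputs independent $\cN(0,\vartheta^2)$ targets. The optimal cost does not decrease, as one sees by discarding the new coordinates. It increases by at most $N'\vartheta^2$, as one sees by applying zero input. A polynomially large $N'$ makes $(N+N')^{-c}$ negligible compared with both gaps.

(b) Use $B=\operatorname{diag}(1,\vartheta,\dots,\vartheta)$ and $R=I$, and replace the zero diagonal entries of $W$ by $\vartheta^2$. Call the new optimal cost $J'$. A policy for either system can be run on the other, by ignoring or simulating the additional inputs and noises. Since $\nm A\le1$, we get
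\begin{align*}
\sqrt{J'}&\le\sqrt{J^\star}+\vartheta\sqrt{Nn},\\
\sqrt{J^\star}&\le(1+\vartheta\sqrt N)\sqrt{J'}+\vartheta\sqrt{Nn}.
\end{align*}
An inverse-polynomial gap remains.

(c) Append one step $x_{N+1}=x_N+u_N+w_N$ with $w_N\sim\cN(0,I)$, and require $x_{N+1}\sim\nu*\cN(0,I)$. This target is again a mixture of two Gaussians. Gaussian characteristic functions have no zeros, so the requirement is equivalent to $x_N+u_N\sim\nu$. A randomized last input can realize any coupling of $\rho_N$ and $\nu$, and its least energy is $W_2^2(\rho_N,\nu)$. The optimal total energy is therefore $J^\star$.
\end{proof}

\begin{remark}
On the instances of Problem~\ref{p:gap}, Theorem~\ref{t:mix} shows that two SDPs determine $\sqrt{J^\star}$ within $\sqrt{2\log2}<1.18$, in every dimension. By Corollary~\ref{c:var}(a), reducing this constant error to any negative power of the dimension is PSPACE-hard.
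\end{remark}

\section{Conclusion}\label{s:conc}
With one Gaussian target, Wasserstein steering of a linear Gaussian system is an SDP. With a mixture of two, it is PSPACE-hard to inverse-polynomial accuracy, and polynomial-size controllers cannot always reach that accuracy unless $\mathrm{PSPACE}=\mathrm{MA}$. Under that assumption, any efficient general method for mixture steering must give up some performance. For randomized SDP policies, the loss is bounded in terms of an $H_\infty$ gain and the entropy of the weights.

These are worst-case results in which the dimension and the horizon grow. The construction uses components with different covariances, and input and noise channels that are not matched. It does not settle the case of equal covariances, the case $W_k\propto B_kR_k^{-1}B_k\tp$, or the complexity of constant-factor approximation.

\end{document}
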